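# On the Failure of Global Convergence of the IRGLS Algorithm for Quadratic Inference Functions in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Pilla and Loader (2005) proposed an *iteratively reweighted generalized least squares* (IRGLS) algorithm for minimizing the *quadratic inference function* (QIF). They stated that, with bounds on the step size, it reaches the QIF estimator from almost any starting point. We show that this fails in correctly specified logistic models for correlated binary data, with an intercept and continuous, light-tailed, time-independent covariates. The objectives of this article are to (1) derive an expansion of the IRGLS direction far from the origin; (2) prove that, for Gaussian covariates and a large number $N$ of subjects, all but a vanishing fraction of distant starting points are driven monotonically outward under every step-size rule, for as long as the iterates have norm at most $N/\log^3N$; (3) prove that, for one Gaussian covariate and steps of bounded length, with probability tending to one, the algorithm never reaches the estimator from all but a vanishing fraction of the plane; and (4) show that deleting one term from the iteration gives convergence to the same estimator from every starting point, for large $N$.

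*Key Words:* Basin of attraction; Continuous updating; Correlated binary data; Gauss–Newton algorithm; Generalized method of moments; Spacings.

## 1 Introduction

The large-sample theory of the QIF describes its global minimizer. Since the QIF is not convex, using that theory requires an algorithm that finds the minimizer.

Let $Y_i\in\{0,1\}^n$ be the responses of subject $i$, for $i=1,\dots,N$. Let $x_i=(1,z_i^\top)^\top\in\mathbb R^q$, $q\ge2$, be a covariate vector that does not vary over time. We consider the marginal logistic model

$$
E(Y_i\mid z_i)=h(x_i^\top\beta_0)\,\mathbf 1,\qquad h(v)=\frac1{1+e^{-v}},\tag{1}
$$

where $\beta_0$ is the true parameter vector and $\mathbf 1$ is a vector of ones. The correlation within subjects is unspecified. This is the random-design form of the model for the binary simulations of Pilla and Loader (2005), henceforth PL.

### 1.1 Background

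Qu, Lindsay and Li (2000) introduced the QIF as an alternative to the generalized estimating equations of Liang and Zeger (1986). It is a generalized method of moments (GMM) criterion with a continuously updated weight matrix (Hansen, Heaton and Yaron, 1996).

PL observed that for binary responses the QIF surface has ridges and valleys extending to infinity. This motivated their IRGLS algorithm, which multiplies the exact gradient by the inverse of a Gauss–Newton matrix. In their Section 5 they state that, with simple step-size bounds, it converges to the QIF estimator "from almost any starting point". They refer to a companion article, later published as Loader and Pilla (2007). We examine the statement as PL make it, for the iteration they display.

Later convergence results do not cover this algorithm. Forneron and Zhong (2023) proved global convergence of damped Gauss–Newton iterations for GMM under a rank condition, but they exclude continuous updating. Hansen and Lee (2021) proved a contraction property for iterated GMM, where the weight matrix is frozen during each minimization. Moreira, Newey and Sharifvaghefi (2026) minimize the continuously updated criterion algebraically in linear instrumental variables models, and show by simulation that local methods can fail there. On the negative side, Mascarenhas (2013) gave a specially constructed objective on which the Gauss–Newton method with line searches fails.

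The failure established here occurs in a standard statistical model, for typical samples and for nearly all distant starting points.

### 1.2 Main Results

Put $R_N=N/\log^3N$. The dimensions $n,q$ and the basis matrices are fixed as $N\to\infty$. All results use Assumptions 1 and 2 of Section 2: model (1), a nonsingular conditional covariance, and a covariate density with sub-Gaussian tails that is continuous and positive on its domain.

1. In Section 3 we prove that the IRGLS direction at $t\theta$, where $|\theta|=1$ and $1\ll t\le R_N$, is $\kappa(\theta)t^4\theta$ to leading order. This holds whenever the hyperplane $\theta^\top x=0$ cuts the covariate domain. The coefficient $\kappa(\theta)$ is explicit and *nonnegative*.

2. In Section 4 we deduce that, where $\kappa>0$, no choice of step sizes can reduce the norm of the iterates before it exceeds $R_N$. For Gaussian covariates, $\kappa>0$ in almost every direction, for every $\beta_0$ and every basis containing the identity.

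3. In Section 5 we remove the radius $R_N$ when $q=2$ and the steps have bounded length. With probability tending to one, gaps in the covariate sample create barriers that such iterates cannot cross.

4. In Section 6 we show that the failure is caused by the derivative of the weight matrix. Without that term, a damped iteration converges to the exact QIF estimator from every point of $\mathbb R^q$, for large $N$.

### 1.3 The Quadratic Inference Function and the IRGLS Algorithm

Let $M_1=I,M_2,\dots,M_s$ be the basis matrices and write $\eta_i=x_i^\top\beta$. In model (1), block $j$ of the extended score of PL is

$$
x_i\mathbf 1^\top M_j\{Y_i-h(\eta_i)\mathbf 1\}.
$$

Choose a basis $\mathbf 1/n,c_1,\dots,c_{s'}$ for the span of the vectors $M_j^\top\mathbf 1$, with each $c_j\perp\mathbf 1$. Put $\bar Y_i=\mathbf 1^\top Y_i/n$ and $U_i=(c_1^\top Y_i,\dots,c_{s'}^\top Y_i)^\top$. The extended score is a fixed injective linear image of

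$$
g_i(\beta)=\begin{pmatrix}\{\bar Y_i-h(\eta_i)\}x_i\\ u_i\end{pmatrix},\qquad u_i=U_i\otimes x_i.\tag{2}
$$

The block $u_i$ is absent if $s'=0$. It does not depend on $\beta$, and $E(u_i\mid z_i)=0$.

Let $\mathbb P_N$ denote the average over subjects, $\bar g_N=\mathbb P_Ng$ and $\widehat C_N=\mathbb P_Ngg^\top$. Define

$$
Q_N=N\,\bar g_N^\top\widehat C_N^{-1}\bar g_N,\qquad
\widehat J_N=\nabla\bar g_N^\top\,\widehat C_N^{-1}\,\nabla\bar g_N,\qquad
d_N=-\frac1{2N}\widehat J_N^{-1}\nabla Q_N .
$$

These agree with the quantities computed from the original scores, using the Moore–Penrose inverse if some scores are redundant. The QIF estimator $\widehat\beta_N$ minimizes $Q_N$.

*Definition:* A *run* of the IRGLS algorithm is a sequence

$$
\beta^{(j+1)}=\beta^{(j)}+\alpha_j\,d_N(\beta^{(j)}),\qquad \alpha_j\ge0.\tag{3}
$$

PL display the case $\alpha_j=1$. We allow the $\alpha_j$ to be chosen in any way, so that step bounds, backtracking and exact line searches are all included.

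Let $\lambda_N=\widehat C_N^{-1}\bar g_N$, and let $\ell_N$ consist of its first $q$ entries. Let $S_N$ be the inverse of the leading $q\times q$ block of $\widehat C_N^{-1}$. Put

$$
\zeta_i=(1-\lambda_N^\top g_i)\,\ell_N^\top x_i,\qquad
H_N=\mathbb P_N\{h'(\eta)xx^\top\},\qquad
f_N=\mathbb P_N\{h'(\eta)\zeta x\}.
$$

The derivative of $Q_N/N$ is $2\,\mathbb P_N\{(1-\lambda_N^\top g)\lambda_N^\top\nabla g\}$; compare Donald and Newey (2000). Hence $-\nabla Q_N/(2N)=f_N$. Since $\widehat J_N=H_NS_N^{-1}H_N$,

$$
d_N=H_N^{-1}S_NH_N^{-1}f_N.\tag{4}
$$

Dropping the subscript $N$ denotes the population version, in which $E$ replaces $\mathbb P_N$.

## 2 Large-Sample Properties of the Extended Score Functions

We need approximations that remain valid far from $\beta_0$. Throughout, $c$ and $C$ are positive constants that may change from line to line, and $h_0=h(x^\top\beta_0)$. The coordinate vectors of $\mathbb R^q$ are $e_0,\dots,e_{q-1}$, with $e_0$ corresponding to the intercept.

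**Assumption 1.** The pairs $(Y_i,z_i)$ are independent and identically distributed, (1) holds, and $\operatorname{cov}(Y_i\mid z_i)$ is almost surely nonsingular.

**Assumption 2.** The vector $z$ has a density $p(z)\le Ce^{-c|z|^2}$ that is positive and continuous on a set $\Omega$ and zero elsewhere. Either $\Omega=\mathbb R^{q-1}$, or $q=2$ and $\Omega$ is an open interval.

Because $E(u\mid z)=0$, we have $\ell(\beta)=S(\beta)^{-1}m(\beta)$, where

$$
m(\beta)=E[\{h_0-h(\eta)\}x],\qquad S(\beta)=S(\beta_0)+E[\{h_0-h(\eta)\}^2xx^\top].\tag{5}
$$

For $\theta\ne0$, let $m_\theta,S_\theta,\lambda_\theta,\ell_\theta$ be the population quantities with $h(\eta)$ replaced by the indicator of $\theta^\top x>0$.

**Lemma 1 (Uniform convergence).** *Under Assumptions 1 and 2, almost surely $\widehat C_N$, $\lambda_N$ and $S_N$ converge to their population versions uniformly on $\mathbb R^q$. The limits are bounded, and the two limiting matrices are uniformly positive definite. As $t\to\infty$, $\lambda(t\theta)\to\lambda_\theta$ and $S(t\theta)\to S_\theta$ uniformly over unit vectors $\theta$, and these limits are continuous in $\theta$.*

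*Proof:* The entries of $g$ and $gg^\top$ are sums of fixed integrable functions multiplied by $1$, $h(\eta)$ or $h(\eta)^2$. Each such family is a VC-subgraph class with an integrable envelope. It therefore obeys the uniform strong law (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6).

The matrix $E\{g(\beta)g(\beta)^\top\}$ equals its value at $\beta_0$ plus a positive semidefinite matrix, namely the last term of (5) placed in the leading block. Its value at $\beta_0$ is $E\{\Gamma(z)\otimes xx^\top\}$, where $\Gamma(z)$ is the conditional covariance of $(\bar Y,U)$. This is positive definite, because $\Gamma(z)$ is nonsingular and $z$ has a density.

Finally, $\Pr(\theta^\top x=0)=0$. By dominated convergence, the population quantities are jointly continuous on the compact set of pairs $(t,\theta)$ with $0\le t\le\infty$ and $|\theta|=1$. ∎

For large $t$, the weights $h'(t\theta^\top x)$ concentrate near a hyperplane, as in the smoothed maximum score method of Horowitz (1992). Let $\Theta$ be the open set of unit vectors $\theta=(\theta_0,\theta_z^\top)^\top$ for which $\theta_z\ne0$ and the hyperplane $\{z:\theta^\top x=0\}$ lies in $\Omega$. For $\theta\in\Theta$, define

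$$
\nu_\theta(\psi)=\frac1{|\theta_z|}\int_{\theta^\top x=0}E(\psi\mid z)\,p(z)\,d\sigma(z).\tag{6}
$$

Here $\sigma$ is surface measure, which is a unit point mass when $q=2$.

**Lemma 2 (Localization).** *Suppose Assumptions 1 and 2 hold, and let $\mathcal K\subset\Theta$ be compact. Let $\chi$ be continuously differentiable with $|\chi(v)|+|\chi'(v)|\le Ce^{-|v|/2}$. Let $\psi(z,Y)$ be a polynomial of degree at most three in $z$ and at most one in $Y$. Then*

$$
\sup_{\theta\in\mathcal K,\ 1\le t\le R_N}t\,\big|(\mathbb P_N-E)\{\chi(t\theta^\top x)\psi\}\big|\longrightarrow0\quad\text{almost surely}.\tag{7}
$$

*Moreover, uniformly on $\mathcal K$ as $t\to\infty$,*

$$
t\,E\{\chi(t\theta^\top x)\psi\}\longrightarrow\nu_\theta(\psi)\int\chi(v)\,dv.\tag{8}
$$

*Proof:* Let $\nu_\theta(\psi;v)$ be the integral (6) taken over $\theta^\top x=v$. The function $E(\psi\mid z)=\psi(z,h_0\mathbf 1)$ is continuous and has polynomial growth. Hence $\nu_\theta(\psi;v)$ is bounded on $\mathcal K\times\mathbb R$ and jointly continuous at each $(\theta,0)$. The left side of (8) equals $\int\chi(v)\nu_\theta(\psi;v/t)\,dv$, which proves (8). The same change of variables bounds the variance of $t\chi(t\theta^\top x)\psi$ by $Ct$.

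For (7), truncate at $|z|\le C\sqrt{\log N}$, with $C$ so large that the omitted probability is at most $N^{-4}$. Almost surely no observation is affected for large $N$. The expectations change by $O(tN^{-2})$, by the Cauchy–Schwarz inequality.

The truncated summands are bounded by $Ct\log^{3/2}N$. For fixed $(t,\theta)$, Bernstein's inequality bounds the probability of a deviation $\epsilon$ by

$$
2\exp\{-c_\epsilon N/(t\log^{3/2}N)\}\le2\exp(-c_\epsilon\log^{3/2}N).
$$

The summands are Lipschitz in $(t,\theta)$ with constant $O(N^3)$. A grid of mesh $N^{-4}$ has polynomially many points, so a union bound and the Borel–Cantelli lemma give (7). ∎

## 3 Fundamental Results for the IRGLS Direction

For a unit vector $\theta$ and $t\ge1$, put $\Pi=I-\theta\theta^\top$ and $T=t\theta\theta^\top+\Pi$. Define the rescaled direction

$$
d_N^*(t,\theta)=t^{-3}T^{-1}d_N(t\theta)=t^{-4}\{\theta^\top d_N(t\theta)\}\theta+t^{-3}\,\Pi\, d_N(t\theta).
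$$

**Theorem 1 (Expansion of the IRGLS direction).** *Suppose Assumptions 1 and 2 hold, and let $\mathcal K\subset\Theta$ be compact.*

*(a) Almost surely, $d_N^*-d^*\to0$ uniformly over $\theta\in\mathcal K$ and $1\le t\le R_N$.*

*(b) As $t\to\infty$, $d^*(t,\theta)\to\kappa(\theta)\theta$ uniformly on $\mathcal K$, where*

$$
\kappa(\theta)=\frac{9}{2\pi^4}\,\frac{(\theta^\top S_\theta\theta)\;\nu_\theta\{(\ell_\theta^\top x)^2\}}{\nu_\theta(1)^2}\ \ge0.\tag{9}
$$

*Proof:* Since $Tx=\eta\theta+\Pi x$, we have

$$
\begin{aligned}
H_N^*&:=tTH_NT=t\,\mathbb P_N\{h'(\eta)(\eta\theta+\Pi x)(\eta\theta+\Pi x)^\top\},\\
f_N^*&:=tTf_N=t\,\mathbb P_N\{h'(\eta)\,\zeta\,(\eta\theta+\Pi x)\}.
\end{aligned}
$$

In this notation (4) becomes the exact identity

$$
d_N^*=(H_N^*)^{-1}\,(T/t)\,S_N\,(T/t)\,(H_N^*)^{-1}f_N^*.\tag{10}
$$

By (2),

$$
\zeta=\psi(z,Y)+h(\eta)(\ell_N^\top x)^2,\tag{11}
$$

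where $\psi$ has degree at most two in $z$ and one in $Y$, with coefficients that are polynomials in $\lambda_N$. Lemmas 1 and 2 therefore give $H_N^*-H^*\to0$, $f_N^*-f^*\to0$ and $S_N-S\to0$, uniformly in the stated range.

To find the limits in $t$, we use

$$
\int h'=1,\qquad\int vh'=0,\qquad\int v^2h'=\frac{\pi^2}3,\qquad\int v\,h\,h'=\frac12 .
$$

The last identity follows from $2hh'=h'-h''$ and integration by parts. By (8),

$$
H^*\longrightarrow H^*_\theta=\frac{\pi^2}3\nu_\theta(1)\,\theta\theta^\top+\nu_\theta(xx^\top).
$$

The vectors $x$ on the hyperplane span $\theta^\perp$. Thus $H_\theta^*$ is positive definite, and $\theta$ is an eigenvector with eigenvalue $\pi^2\nu_\theta(1)/3$.

The vector $f^*$ also converges. In its component along $\theta$, the first term of (11) contributes nothing because $\int vh'=0$. Hence

$$
\theta^\top f^*\longrightarrow\tfrac12\,\nu_\theta\{(\ell_\theta^\top x)^2\}.\tag{12}
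$$

Since $T/t\to\theta\theta^\top$, substitution in the population version of (10) proves (b).

The matrix $H^*$ is continuous and positive definite on the compact set $[1,\infty]\times\mathcal K$, so its inverse is bounded there. Part (a) now follows from (10). ∎

*Definition:* A direction $\theta\in\Theta$ is *regular* if $\ell_\theta$ is not a multiple of $\theta$.

The vectors $x$ on the hyperplane span $\theta^\perp$, so regularity is equivalent to $\kappa(\theta)>0$. The function $\kappa$ is continuous, and the regular directions form an open set.

**Remark 1.** Far along a regular ray, the mean score has almost stopped changing, while its second moment still grows at rate $t^{-2}$. By (12), the QIF therefore *decreases* outward. This slope is small, but $\widehat J_N$ is so nearly singular along the ray that it determines the step.

## 4 Failure of the Algorithm under Arbitrary Step Sizes

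### 4.1 Repelled Starting Points

*Definition:* A starting point $\beta^{(1)}$ with $|\beta^{(1)}|\le R_N$ is *repelled* if every run from it satisfies

$$
|\beta^{(j+1)}|-|\beta^{(j)}|\ \ge\ 2^{-1/2}\,|\beta^{(j+1)}-\beta^{(j)}|\tag{13}
$$

whenever $\beta^{(1)},\dots,\beta^{(j)}$ all have norm at most $R_N$.

**Theorem 2 (Repulsion).** *Suppose Assumptions 1 and 2 hold, and let $\mathcal K$ be a compact set of regular directions. There is a nonrandom $t_0$ such that, almost surely for all large $N$, every point $t\theta$ with $\theta\in\mathcal K$ and $t_0\le t\le R_N$ is repelled.*

*Proof:* Choose $\delta>0$ so that the compact set $\mathcal K'$ of directions within angle $\delta$ of $\mathcal K$ is regular. Let $\kappa_0=\min_{\mathcal K'}\kappa$. Choose $t_0\ge\max(1,1/\delta)$ so that $|d^*-\kappa\theta|\le\kappa_0/4$ on $\mathcal K'$ for $t\ge t_0$.

By Theorem 1(a), for large $N$ we have $|d_N^*-\kappa\theta|\le\kappa_0/2$ for $\theta\in\mathcal K'$ and $t_0\le t\le R_N$. In this range,

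$$
\theta^\top d_N(t\theta)>0,\qquad t\,|\Pi d_N(t\theta)|\le\theta^\top d_N(t\theta).
$$

A step of any length from such a point leads to $(t+v)\theta+w$, where $v\ge0$, $w\perp\theta$ and $|w|\le v/t$. The new norm $t'$ is at least $t+v$, and the step has length at most $\sqrt2\,v$. This gives (13). The direction turns through an angle of at most

$$
\frac{|w|}{t+v}\le\frac1t-\frac1{t+v}\le\frac1t-\frac1{t'} .
$$

These bounds telescope to less than $1/t_0\le\delta$. By induction, the directions of the iterates stay in $\mathcal K'$ until the norm exceeds $R_N$. ∎

Theorem 5 below shows that $\widehat\beta_N\to\beta_0$. Thus no run from a distant repelled point can converge to $\widehat\beta_N$ while staying in the ball of radius $R_N$. For large $N$ this ball contains any fixed compact parameter space. If the steps have length at most $L$, then at least $(R_N-|\beta^{(1)}|)/L$ iterations pass before the norm can decrease even once.

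*Example:* Let $q=2$, let $z$ be uniform on $(-1,1)$, and let $Y$ be independent of $z$ with $\beta_0=0$. This is the random-design version of the null experiment of PL. Then $S_\theta$ is a multiple of $E(xx^\top)=\operatorname{diag}(1,1/3)$. For $\theta$ proportional to $\pm(-a,1)^\top$ with $|a|<1$,

$$
m_\theta=\pm\big(a/2,\ -(1-a^2)/4\big)^\top,\qquad(1,a)\,\ell_\theta\ \propto\ a(3a^2-1).
$$

So all these directions are regular except those with $a=0$ or $a=\pm1/\sqrt3$. They make up half of the circle.

The failure does not require spurious local minima. Take $n=1$ in this example, and let $F=m^\top S^{-1}m$ be the limit of $Q_N/N$. By (5), $S\succeq\frac14E(xx^\top)+mm^\top$. Hence

$$
\tfrac14E(\ell^\top x)^2\le F-F^2\le\tfrac14,
$$

and the Cauchy–Schwarz inequality gives $|\ell^\top x|\le2$ for $|z|\le1$. Consequently

$$
-\tfrac12\,\ell^\top\nabla F=E\big[h'(\eta)(\ell^\top x)^2\{1-(\tfrac12-h(\eta))\,\ell^\top x\}\big]>0
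$$

unless $\ell=0$, which happens only at $\beta=0$. The true parameter is the only stationary point of $F$.

### 4.2 Gaussian Covariates

**Theorem 3 (Almost every direction is regular).** *Suppose Assumption 1 holds and $z$ has a nondegenerate Gaussian distribution. For every $\beta_0$ and every basis with $M_1=I$, the regular directions have full measure on the unit sphere.*

*Proof:* Under an affine change of $z$, the vectors $\theta$ and $\ell_\theta$ undergo the same linear map. We may therefore assume that $z=(z_1,z')$ is standard normal and that $h_0$ depends only on its first coordinate $z_1$. Write $\theta=(\theta_0,\theta_1,\theta')$, and allow $\theta$ to have any nonzero length.

We first show that $\ell_\theta$ is real analytic on an open set of full measure. By (5), the entries of $m_\theta$ and $S_\theta$ are constants plus linear combinations of terms

$$
E\{w(z_1)P(z')\,1(\theta^\top x>0)\}.\tag{14}
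$$

Here $P$ is a monomial, and $w$ is real analytic with polynomial growth.

If $q=2$, then (14) is an indefinite integral of an analytic function, evaluated at $-\theta_0/\theta_1$. It is analytic on $\{\theta_1\ne0\}$.

If $q\ge3$, work on $\{\theta'\ne0\}$ and put $\xi=\theta'^\top z'/|\theta'|$. The conditional mean of $P(z')$ given $\xi$ is a polynomial in $\xi$ and $\theta'/|\theta'|$. So (14) is a combination, with analytic coefficients, of integrals

$$
\int_{\mathbb R}\int_0^\infty w(z_1)\,(y-a_0-a_1z_1)^j\,\varphi(y-a_0-a_1z_1)\,\varphi(z_1)\,dy\,dz_1 .
$$

Here $\varphi$ is the standard normal density and $(a_0,a_1)=(\theta_0,\theta_1)/|\theta'|$. For complex $(a_0,a_1)$ near a real point, the quadratic part of the exponent has negative definite real part. These integrals are therefore holomorphic there.

It follows that the $2\times2$ minors of the matrix $(\ell_\theta,\theta)$ are analytic on the stated open set. A nonzero analytic function on a connected open set vanishes only on a null set. It thus suffices to find one regular direction in each component.

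Each component contains points $e_0+\varepsilon$ with $\varepsilon\perp e_0$ arbitrarily small. At such points $\Pr(\theta^\top x\le0)\le e^{-1/(2|\varepsilon|^2)}$, so

$$
\ell_{e_0+\varepsilon}=\ell_{e_0}+o(|\varepsilon|).
$$

Also $\ell_{e_0}\ne0$, because $e_0^\top m_{e_0}=E(h_0-1)<0$. Suppose that $\ell_{e_0+\varepsilon}=\rho_\varepsilon(e_0+\varepsilon)$ along a sequence of nonzero $\varepsilon\to0$. Then $\rho_\varepsilon\to\rho\ne0$ and $\ell_{e_0}=\rho e_0$. Projecting onto $e_0^\perp$ gives $\rho_\varepsilon\varepsilon=o(|\varepsilon|)$, a contradiction. ∎

Choosing a compact set of regular directions with nearly full measure in Theorem 2 gives the following result.

**Corollary 1.** *Under the conditions of Theorem 3, for each $\epsilon>0$ there is an $r_0$ with the following property. Almost surely, for all large $N$ and all $r\in[r_0,R_N]$, the points of the ball $\{|\beta|\le r\}$ are repelled except for a fraction at most $\epsilon$ of its volume.*

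When there are many covariates, a starting point is distant even if its individual coefficients have ordinary size.

**Corollary 2 (Standard normal starting values).** *Suppose Assumption 1 holds and $z$ is standard normal. Suppose the law of $Y$ given $z$ depends only on the first coordinate $z_1$, does not change with $q$, and has $h_0\not\equiv\frac12$. Assume that*

$$
\tau:=\min_{v}E(\bar Y-\tfrac12-v^\top U)^2\ \ne\ \frac1\pi-\frac14 .
$$

*If $\beta^{(1)}\sim N_q(0,I)$ independently of the data, then*

$$
\lim_{q\to\infty}\ \liminf_{N\to\infty}\ \Pr(\beta^{(1)}\text{ is repelled})=1.
$$

*Proof:* First take $q=3$ and $\theta=e_2$. Put $\mu=E\{(h_0-\frac12)(1,z_1)^\top\}$. This is nonzero because $E\{(h_0-\frac12)x^\top\beta_0\}>0$. From (5),

$$
m_\theta=\begin{pmatrix}\mu\\-\varphi(0)\end{pmatrix},\qquad
S_\theta\theta=\begin{pmatrix}-2\varphi(0)\mu\\ \tau+\frac14\end{pmatrix}.
$$

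These are parallel only if $\tau+\frac14=2\varphi(0)^2=1/\pi$. Hence $e_2$ is regular.

For general $q$, rotate the covariates other than $z_1$ so that $\beta$ lies in the span of $e_0,e_1,e_2$, with a nonnegative coefficient on $e_2$. The remaining covariates are centered and independent of all other variables. The population direction $d(\beta)$ is therefore the one for $q=3$, padded with zeros.

Thus the proof of Theorem 2 applies to the directions within angle $\delta$ of the subspace $\{\theta_0=\theta_1=0\}$, with $\delta$, $\kappa_0$ and $t_0$ independent of $q$. As $q\to\infty$, the probability that $\beta^{(1)}$ has such a direction and norm at least $t_0$ tends to one. ∎

## 5 Non-Convergence in the Unrestricted Plane

Theorem 2 does not say whether a run can return after passing $R_N$. Once $|\beta|$ is of order $N$, only a few observations carry appreciable weight $h'(\eta_i)$, and Lemma 2 no longer applies. For one covariate we can nevertheless exclude a return.

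**Theorem 4 (No return).** *Suppose Assumptions 1 and 2 hold with $q=2$. Let $\mathcal K$ be a compact set of regular directions and let $L<\infty$. There is a nonrandom $t_0$ such that, with probability tending to one, the following holds. No run that has steps of length at most $L$ and starts at $t\theta$, with $\theta\in\mathcal K$ and $t_0\le t<\infty$, ever comes within distance one of $\beta_0$.*

Write $b$ for the slope coordinate of $\beta$ and put $x_a=(1,a)^\top$. Let $\theta(a)$ be the unit vector in the direction $(-a,1)^\top$, and call $a$ regular if $\theta(a)$ is regular. Equivalently, $a\in\Omega$ and $\ell_{\theta(a)}^\top x_a\ne0$.

**Lemma 3 (Existence of barriers).** *Suppose Assumptions 1 and 2 hold with $q=2$. Let $\mathcal J$ be a nondegenerate compact interval of regular points, and fix $K\ge1$ and $c_0>0$. With probability tending to one, there is an $a\in\mathcal J$ such that*

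$$
x_a^\top d_N(\beta)>0\quad\text{whenever}\quad1\le x_a^\top\beta\le K\ \text{ and }\ b\ge c_0R_N.\tag{15}
$$

*The same holds with $-x_a$ in place of $x_a$, for a possibly different $a$.*

*Proof:* The second assertion follows from the first on replacing $(z,Y)$ by $(-z,\mathbf 1-Y)$. We prove the first in four steps.

*Step 1: a sufficient condition.* Let $E_w$, $\operatorname{var}_w$ and $\operatorname{cov}_w$ denote sample moments under weights proportional to $h'(\eta_i)$. Put $\bar z=E_wz$, $v=(-\bar z,1)^\top$ and

$$
\rho_1=\frac{a-\bar z}{\operatorname{var}_wz},\qquad\rho_2=\frac{\operatorname{cov}_w(\zeta,z)}{\operatorname{var}_wz}.
$$

The inverse of $E_w(xx^\top)$ is $e_0e_0^\top+vv^\top/\operatorname{var}_wz$. Hence (4) gives

$$
\mathbb P_N\{h'(\eta)\}\;x_a^\top d_N=(e_0+\rho_1v)^\top S_N\{(E_w\zeta)e_0+\rho_2v\}.
$$

By Lemma 1, this is eventually positive if $\bar z$ and $E_w\zeta$ are bounded and $\rho_1,\rho_2\to+\infty$. It therefore suffices to find a scale $\delta\to0$ such that $\xi=(z-a)/\delta$ satisfies

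$$
E_w\zeta=O(1),\quad E_w\xi^2=O(1),\quad\limsup E_w\xi<0,\quad\liminf\operatorname{cov}_w(\zeta,\xi)>0.\tag{16}
$$

*Step 2: a wide gap in the sample.* For $z_i\in\mathcal J$, define

$$
\omega_i=-\{\ell_{\theta(z_i)}^\top x_i\}\,\lambda_{\theta(z_i)}^\top g_i(\beta_0).
$$

Given the covariates, these variables are independent, centered and bounded by a constant $B$.

Let $k=\lceil\log^5N\rceil$ and fix $\epsilon\in(0,1/2)$. We claim that, with probability tending to one, $\mathcal J$ contains a block of consecutive order statistics

$$
z_k^-<\dots<z_0^-<z_0^+<\dots<z_k^+
$$

satisfying (17) and (18) below. Let $a$ be the midpoint of $z_0^-$ and $z_0^+$. Put $G=z_0^+-a$, $\Delta=1/\{Np(a)\}$ and $r_j^\pm=|z_j^\pm-z_0^\pm|$. Let $\omega_j^\pm$ be the value of $\omega$ at $z_j^\pm$. The requirements, for both signs and all $0\le j\le k$, are

$$
\tfrac19\log N\le G/\Delta\le\tfrac13\log N,\qquad|r_j^\pm-j\Delta|\le\epsilon j\Delta,\tag{17}
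$$

$$
\pm\sum_{l=0}^j\omega_l^\pm\ge-\epsilon(j+1),\qquad\Big|\sum_{l=0}^j\omega_l^\pm\Big|\le\epsilon(j+\log N).\tag{18}
$$

We use the Hájek–Rényi inequality. For independent centered variables $V_l$ with variances at most $C$, it gives

$$
\Pr\Big\{\sup_{j>M}\frac1j\Big|\sum_{l=M+1}^jV_l\Big|\ge\epsilon\Big\}\le\frac{C}{\epsilon^2M}.\tag{19}
$$

Let $F_z$ be the distribution function of $z$. Represent the spacings of the values $F_z(z_i)$ as $N+1$ independent standard exponential variables divided by their sum. Take the ranks $i$ with $i/N$ in a fixed interval interior to $F_z(\mathcal J)$. Divide them into at least $cN/k$ disjoint blocks of length $2k+2$.

Call a block successful if two conditions hold. Its central exponential variable lies in $[\frac14\log N,\frac12\log N]$. On each side, for every $j\le k$, the sum of the next $j$ exponential variables is within $\epsilon j/2$ of $j$.

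Success has probability at least $c_\epsilon N^{-1/4}$. Indeed, require the first $M$ variables on each side to be within $\epsilon/4$ of one, and apply (19) with $\epsilon/4$ to the rest, taking $M=M(\epsilon)$ large. The blocks are independent, so the number of successes tends to infinity in probability. Since $p$ is continuous and positive on $\mathcal J$, with probability tending to one all successful blocks lie in $\mathcal J$ and satisfy (17).

Now condition on the covariates. A centered variable bounded by $B$ is at least $-\epsilon/2$ with probability at least $\epsilon/(2B+\epsilon)$. Impose this on the first $M$ variables $\pm\omega_l^\pm$ on each side, and apply (19) with $\epsilon/2$ to the rest. For large $N$, each successful block then satisfies (18) with probability at least $c'_\epsilon>0$, independently of the others. This proves the claim.

By a diagonal argument, the claim remains true with $\epsilon=\epsilon_N\to0$ sufficiently slowly. We may also require that $\max_i|z_i|\le\log N$ and that the uniform sampling errors in Lemma 1 are at most $\epsilon_N$.

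*Step 3: reduction to the block.* We show that these properties imply (15) for large $N$. Otherwise there is a sequence of such samples, with $N\to\infty$, and of points $\beta$ violating (15). Put $y=x_a^\top\beta\in[1,K]$, so that $\eta_i=y+b(z_i-a)$. Pass to a subsequence along which $a$ and $y$ converge and $bG\to\gamma\in[0,\infty]$.

The weight $h'(\eta_i)$ is within constant factors of $e^{-b|z_i-a|}$, and $bk\Delta\ge c\log^2N$. By (17), the observations outside the block have total relative weight at most $CNe^{-c\log^2N}$. The scales used below satisfy $1/\delta=O(N)$, so every $\xi_i$ and $\zeta_i$ is bounded by a power of $N$. These observations can therefore be ignored in (16).

Within the block, $z_i-a\to0$ uniformly. The direction of $\beta$ is $\theta(a-y/b)$, and $|\beta|\to\infty$. Lemma 1 and (2) give, uniformly within the block,

$$
\zeta_i=\text{constant}+A^2h(\eta_i)+\omega_i+o(1),\qquad A=\lim\ell_{\theta(a)}^\top x_a\ne0.\tag{20}
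$$

In particular $E_w\zeta=O(1)$.

*Step 4: verification of (16).* Put $\varrho=b\Delta$. We consider two cases.

Suppose first that $\gamma<\infty$, and take $\delta=1/b$. Then $\varrho\log N=O(1)$ and $\varrho k\to\infty$. By (17),

$$
\xi_j^\pm=\pm[\,bG+j\varrho\{1+O(\epsilon_N)\}\,].
$$

Let $\chi(\xi)$ be $\xi^lh'(y+\xi)$ or $\xi^lh'(y+\xi)h(y+\xi)$, with $l\le2$. Replacing the $\xi_j^\pm$ by the equally spaced points $\pm(bG+j\varrho)$ changes each of $\varrho\sum\chi(\xi_i)$ and $\varrho\sum\chi(\xi_i)\omega_i$ by $O(\epsilon_N)$. The first sum is then a Riemann sum for $\int_{|\xi|>\gamma}\chi$. Summation by parts and the second bound in (18) show that the second sum is $O\{\epsilon_N(1+\varrho\log N)\}=o(1)$.

Hence the moments in (16) converge to those computed under the density proportional to $h'(y+\xi)1(|\xi|>\gamma)$, with no contribution from $\omega$. This density has negative mean, because $h'(y+\xi)<h'(y-\xi)$ for $\xi>0$. The covariance in (16) tends to $A^2\operatorname{cov}\{h(y+\xi),\xi\}$, which is positive because $h$ is strictly increasing.

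Suppose next that $\gamma=\infty$, and take $\delta=G$. Uniformly within the block,

$$
h'(\eta_j^\pm)=\{1+o(1)\}\,e^{-bG\mp y}\,e^{-br_j^\pm},\qquad h(\eta_i)=1(\xi_i>0)+o(1).
$$

By (17), both sums $Z^\pm=\sum_{j=0}^ke^{-br_j^\pm}$ satisfy

$$
\frac{1-o(1)}{1-e^{-\varrho(1+\epsilon_N)}}\le Z^\pm\le\frac1{1-e^{-\varrho(1-\epsilon_N)}}.
$$

Concavity of $1-e^{-v}$ implies $Z^+/Z^-\to1$, however $\varrho$ behaves. The right half of the block therefore has limiting weight $p_+=1/(1+e^{2y})\in(0,\frac12)$.

The same comparison with geometric series gives

$$
\sum_j(r_j^\pm)^2e^{-br_j^\pm}\le Cb^{-2}\sum_je^{-br_j^\pm/2}\le Cb^{-2}Z^\pm .
$$

Thus $E_w(|\xi|-1)^2\to0$ and $E_w\xi\to2p_+-1<0$.

Let $\bar\omega^\pm$ be the weighted mean of $\omega$ on each half. The weights $e^{-br_j^\pm}$ decrease in $j$. Summation by parts and the first bound in (18) therefore give $\bar\omega^+\ge-o(1)$ and $\bar\omega^-\le o(1)$. By (20),

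$$
\operatorname{cov}_w(\zeta,\xi)=2p_+(1-p_+)\,(A^2+\bar\omega^+-\bar\omega^-)+o(1),
$$

which has a positive lower limit.

So (16) holds in both cases, contradicting the choice of the sequence. ∎

*Proof of Theorem 4:* Cover $\mathcal K$ by finitely many closed arcs of regular directions and treat each separately. After replacing $z$ by $-z$ if necessary, an arc has the form $\{\theta(a):a\in\mathcal I\}$ for a compact interval $\mathcal I$.

Choose nondegenerate compact intervals $\mathcal J_-$ and $\mathcal J_+$ strictly to the left and right of $\mathcal I$, such that their convex hull $\mathcal I^*$ consists of regular points. Put

$$
c_0^{-1}=\max_{a\in\mathcal I^*}|x_a|,\qquad K=1+L/c_0.
$$

Let $a_+\in\mathcal J_+$ and $a_-\in\mathcal J_-$ be given by the first and second assertions of Lemma 3. For a constant $b_1>|\beta_0|+1$, consider the wedge

$$
\mathcal W=\{\beta:\ b\ge b_1,\ \ x_{a_+}^\top\beta\ge1,\ \ x_{a_-}^\top\beta\le-1\}.
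$$

Every $\beta=t\theta\in\mathcal W$ has $\theta=\theta(a)$ for some $a\in\mathcal I^*$, and $t\le b/c_0$.

For $\beta\in\mathcal W$ with $b\le c_0R_N$, Theorem 1 applies, and we have the identities

$$
x_{a_\pm}^\top d_N=t^3\{(x_{a_\pm}^\top\beta)\,\theta^\top d_N^*+x_{a_\pm}^\top\Pi d_N^*\},\qquad
e_1^\top d_N=t^3\{b\,\theta^\top d_N^*+e_1^\top\Pi d_N^*\}.
$$

Take $b_1$ sufficiently large and then $N$ large. In this range $\theta^\top d_N^*$ is bounded below by a positive constant, and $|\Pi d_N^*|$ is as small as we please. Hence $\pm x_{a_\pm}^\top d_N>0$ and $e_1^\top d_N>0$.

A step of length at most $L$ from $\mathcal W$ can violate $b\ge b_1$ only if $b<b_1+L$, and there the step does not decrease $b$. It can violate $\pm x_{a_\pm}^\top\beta\ge1$ only if that quantity is less than $K$. There the step does not decrease it, by the preceding paragraph when $b\le c_0R_N$ and by Lemma 3 otherwise. So no such run leaves $\mathcal W$.

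Finally, $\mathcal I$ is at positive distance from $\mathcal J_\pm$. Hence $\mathcal W$ contains $t\theta(a)$ for all $a\in\mathcal I$ and all $t$ beyond a nonrandom $t_0$. Every point of $\mathcal W$ is at distance more than one from $\beta_0$. ∎

Theorems 3 and 4, with the consistency of $\widehat\beta_N$ proved in the next section, give the following result.

**Corollary 3.** *Suppose Assumption 1 holds, $q=2$ and $z$ is nondegenerate Gaussian. For each $L$ and $\epsilon>0$ there is an $r_0$ such that, with probability tending to one, the following holds for all $r\ge r_0$. The starting points from which some run with steps of length at most $L$ converges to $\widehat\beta_N$ occupy at most a fraction $\epsilon$ of the disc $\{|\beta|\le r\}$.*

## 6 A Globally Convergent Iteration

Deleting the derivative of $\widehat C_N$ from the gradient gives the ordinary Gauss–Newton direction for the current weight matrix,

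$$
\widetilde d_N=-\widehat J_N^{-1}\,\nabla\bar g_N^\top\,\widehat C_N^{-1}\bar g_N=H_N^{-1}S_N\ell_N .
$$

Consider the damped iteration

$$
\beta^{(j+1)}=\beta^{(j)}+\alpha_j\widetilde d_N(\beta^{(j)}),\qquad
\alpha_j=\frac1{\max\{1,\ 2\max_i|x_i^\top\widetilde d_N(\beta^{(j)})|\}}.\tag{21}
$$

The next result serves as a comparison, and its ingredients are known. The weights in the proof are, up to normalization, the implied probabilities of Back and Brown (1993); see also Antoine, Bonnal and Renault (2007). The use of $|h''|\le h'$ to control Newton steps follows Bach (2010).

**Theorem 5 (Convergence from every starting point).** *Under Assumptions 1 and 2, the following hold almost surely. For all large $N$, $Q_N$ has a unique minimizer $\widehat\beta_N$ on $\mathbb R^q$, and iteration (21) converges to it from every starting point. Moreover $\widehat\beta_N\to\beta_0$.*

*Proof:* Put $\bar u=\mathbb P_Nu$ and $W_i=1-u_i^\top(\mathbb P_Nuu^\top)^{-1}\bar u$, with $W_i=1$ if $u_i$ is absent. Almost surely $\max_i|u_i|=O(\sqrt{\log N})$. The law of the iterated logarithm for $\bar u$ then gives $\max_i|W_i-1|\to0$. Define

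$$
\mathcal L_N(\beta)=\mathbb P_N\big[W\{\bar Y\eta-\log(1+e^\eta)\}\big].
$$

Block inversion of $\widehat C_N$ yields $S_N\ell_N=\nabla\mathcal L_N$ and

$$
Q_N(\beta)/N=\bar u^\top(\mathbb P_Nuu^\top)^{-1}\bar u+\nabla\mathcal L_N(\beta)^\top S_N(\beta)^{-1}\nabla\mathcal L_N(\beta).\tag{22}
$$

For large $N$, the function $\mathcal L_N$ is strictly concave. It converges pointwise to a concave function with unique maximizer $\beta_0$. By concavity, it eventually has compact superlevel sets and a unique maximizer, which tends to $\beta_0$. The first term of (22) does not depend on $\beta$, so this maximizer is the unique minimizer of $Q_N$.

A step of (21) changes each $\eta_i$ by at most $1/2$. Since $|h''|\le h'$, each $h'(\eta_i)$ grows by a factor of at most $e^{1/2}$ along the step. Also $\nabla\mathcal L_N=H_N\widetilde d_N$, $\alpha_j\le1$, and eventually $\max_iW_i\le1.1$. Taylor's theorem gives

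$$
\mathcal L_N(\beta^{(j+1)})-\mathcal L_N(\beta^{(j)})\ \ge\ \big(1-0.55\,e^{1/2}\big)\,\alpha_j\,\widetilde d_N^\top H_N\widetilde d_N .
$$

The constant exceeds $0.09$. The right side is a continuous function of $\beta^{(j)}$ and is positive except at $\widehat\beta_N$. The iterates stay in a compact set, and the increments of $\mathcal L_N$ tend to zero. Hence every limit point is $\widehat\beta_N$. ∎

**Remark 2.** The damping rule in (21) produces steps of bounded length, because $\mathbb P_Nxx^\top$ has a positive definite limit. Theorems 2 and 4 therefore apply to IRGLS with the same rule. The two algorithms then have the same matrix $\widehat J_N$, the same damping and the same target. They differ only in the derivative of $\widehat C_N$.

**Remark 3.** IRGLS does converge locally. The map $\beta\mapsto\beta+d_N(\beta)$ fixes $\widehat\beta_N$, and its derivative converges almost surely, uniformly on compact sets. The limiting derivative vanishes at $\beta_0$, because there $f=0$ and $\nabla f=-HS^{-1}H$. For large $N$ the map is therefore a contraction on a fixed small ball about $\beta_0$.

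## 7 Conclusions

For logistic models with Gaussian time-independent covariates, no step-size rule extends the local convergence of IRGLS to more than a vanishing fraction of a large ball, if the iterates are kept within radius $N/\log^3N$. With one covariate and steps of bounded length, the same conclusion holds in the whole plane. The estimator itself is easy to compute in these models, since iteration (21) finds it from every starting point.

We have not treated time-dependent covariates, and the radius $t_0$ is not explicit. For $q\ge3$, or for steps of unbounded length, we make no assertion about a run after its norm exceeds $N/\log^3N$.
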